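\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\real}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\loss}{\mathcal L}

\title{The Implicit Bias of Freezing in Multilevel Mirror Descent:\\
From Basis Pursuit to Least Angle Regression}
\author{Claude}
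\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel LinBreg trains sparse networks by freezing the zero weights during $m$ out of every $m+1$ linearized Bregman steps.
We ask how freezing changes the solution that is learned.
We prove that, for small step sizes $\tau$, it multiplies the $\ell_1$-parameter $\lambda$ by $m+1$.
This holds on bounded time intervals for smooth non-convex losses, with exact or stochastic gradients, and for the final solution in linear models.
For generic least squares problems we then find a transition at $m\asymp1/\tau$.
Between a constant and this scale, the limit is exactly a basis pursuit solution.
Beyond it, the limit is exactly the endpoint of least angle regression.
Longer freezing can therefore turn a solution with one non-zero weight into one with as many non-zero weights as there are samples.
A one-line change of the algorithm removes the transition.
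We also show that the rescaling law fails for group regularizers, however small the step size.
\end{abstract}

\section{Introduction}
An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned.
Sparse training by linearized Bregman iterations, known as LinBreg \citep{bungert2022}, relies entirely on this implicit bias.
No penalty is added to the loss, yet for linear models the iterates converge to the interpolant that minimizes an elastic-net functional \citep{cai2009}.
If the weight $\lambda$ of its $\ell_1$-term is large, this interpolant solves the basis pursuit problem, i.e., it has minimal $\ell_1$-norm \citep{yin2010}.

LinBreg needs a dense gradient in every step.
To lower this cost, \citet{lunk2026} proposed Multilevel LinBreg (ML LinBreg), in which every dense step is preceded by $m$ steps on the non-zero weights alone.
In their experiments with $m=99$, the method reaches about the same sparsity as LinBreg with a value of $\lambda$ that is $20$ to $33$ times smaller.
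So freezing affects the result as well as the cost.
The classical theory cannot describe this effect.
It rests on the dual variable being a sum of full gradients, and this property is lost as soon as some coordinates skip an update.

In this paper, we determine which solution ML LinBreg selects.
Two mechanisms compete.
The dual variable of a frozen weight moves through the interval $[-\lambda,\lambda]$ at a fraction $1/(m+1)$ of the usual speed, as if the interval were $m+1$ times longer.
This strengthens the $\ell_1$-bias.
On the other hand, a weight that reaches zero between two dense steps is not frozen until the next one.
If there is enough time left, it crosses the interval at full speed and changes sign.
This destroys the $\ell_1$-bias.

After discussing related work, we recall the algorithm and introduce a change of the dual variable in Section~\ref{sec:method}.
Section~\ref{sec:analysis} contains the main theorems, and Section~\ref{sec:examples} gives examples that mark their limits.

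Our contributions are as follows.
\begin{itemize}
\item For smooth, possibly non-convex losses, ML LinBreg with parameter $\lambda$ tracks LinBreg with parameter $(m+1)\lambda$ on bounded time intervals. The error is $O(\tau)$ with exact gradients and $O(\tau^{1/3})$ with stochastic gradients on both levels (Theorem~\ref{thm:track}).
\item For linear models, the iterates converge for every $m$. The limit minimizes the elastic net with parameter $(m+1)\lambda$ plus a linear term of size $O(m^2\tau)$ (Theorem~\ref{thm:bias}). For $1\lesssim m\lesssim1/\tau$ it solves basis pursuit exactly (Corollary~\ref{cor:bp}).
\item For generic least squares problems, small $\tau$ and $m\gtrsim1/\tau$, the limit is exactly the endpoint of least angle regression (Theorem~\ref{thm:lars}). No regularizer describes this regime (Proposition~\ref{prop:example}).
\item If weights are frozen as soon as they vanish, the limit solves basis pursuit for all large $m$ (Corollary~\ref{cor:bp}). For the group $\ell_{1,2}$-norm, neither version amounts to a change of $\lambda$ (Proposition~\ref{prop:group}).
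\end{itemize}

\section{Related Work}

\paragraph{Bregman iterations / Mirror descent}
The limit of linearized Bregman iterations for linear systems was identified by \citet{cai2009}; see \citet{lorenz2014} for general strongly convex regularizers and \citet{gunasekar2018} for mirror descent.
\citet{yin2010} showed that a finite regularization parameter suffices to solve basis pursuit, an instance of exact regularization \citep{friedlander2007}.
For the $\ell_1$-norm, these results correspond to the case $m=0$ of Theorem~\ref{thm:bias} and Corollary~\ref{cor:bp}.
The kicking technique of \citet{osher2010} also treats zero weights separately, but it speeds them up in order to skip stagnation phases.
\citet{aloradi2026} adapt $\lambda$ during training, motivated by the very different values that different Bregman optimizers require.
For product parameterizations, the implicit bias is known to depend on the regularization schedule \citep{jacobs2024} and to acquire a directional term at finite step sizes \citep{sanyal2026}.

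\paragraph{Multilevel optimization}
ML LinBreg builds on \citet{nash2000} and \citet{elshiaty2025}, and it shares the use of occasional dense gradients with RigL \citep{evci2020}.
The analysis of \citet{lunk2026} concerns loss values under a Polyak--\L{}ojasiewicz-type condition (see Remark~\ref{rem:pl}).
We know of no earlier description of the solution it selects.

\paragraph{Path algorithms}
Least angle regression (LARS) is due to \citet{efron2004}.
It differs from the Lasso homotopy in that variables never leave the active set.
The inverse scale space flow, a limit of Bregman iterations, solves a sequence of sign-constrained least squares problems and ends at a basis pursuit solution \citep{burger2013}.
\citet{osher2016} relate the time average of this flow to the Lasso path.
We use their averaging idea to recognize LARS, which appears because long freezing removes the sign constraints.

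\paragraph{Trajectories of finite length}
\citet{gunturk2023} proved that relaxed projections onto finitely many subspaces of $\real^d$, applied in any order, produce a path of uniformly bounded length; \citet{bauschke2026} extended this to polyhedral cones.
Both results keep the relaxation parameters away from zero.
Soft shrinkage can make a step arbitrarily short, so we prove a bound of the same kind for coordinatewise descent without a lower bound on the steps (Lemma~\ref{lem:length}).

\section{Method}\label{sec:method}
We minimize a differentiable loss $\loss\colon\real^d\to[0,\infty)$.
The Euclidean norm is $\|\cdot\|$.
For $S\subseteq[d]=\{1,\dots,d\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\real^S$ is the space of vectors supported in $S$.

\subsection{Linearized Bregman iterations}
For $\lambda,\delta>0$ let
\[
J_{\delta,\lambda}(\theta)=\frac1{2\delta}\|\theta\|^2+\lambda\|\theta\|_1 .
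\]
Let $\clip_\lambda$ be the projection onto $[-\lambda,\lambda]^d$ and $\shrink_\lambda(v)=v-\clip_\lambda(v)$.
Then $v\in\partial J_{\delta,\lambda}(\theta)$ if and only if $\theta=\delta\shrink_\lambda(v)$.
For such a pair, the Bregman divergence satisfies
\[
D^v(\beta,\theta)\coloneqq J_{\delta,\lambda}(\beta)-J_{\delta,\lambda}(\theta)-\langle v,\beta-\theta\rangle\ge\frac1{2\delta}\|\beta-\theta\|^2 .
\]
LinBreg with parameter $\lambda$ is the iteration $v^{n+1}=v^n-\tau\nabla\loss(\theta^n)$, $\theta^{n+1}=\delta\shrink_\lambda(v^{n+1})$.

\subsection{Freezing as a change of the dual variable}
Throughout, $\kappa\coloneqq m+1$.
The \emph{standard} version of Algorithm~\ref{alg} is the method of \citet{lunk2026} with the $\ell_1$-regularizer, restriction to the non-zero weights, and one constant step size for both levels.
We number all steps consecutively.
Cycle $k$ consists of the steps $I_k=\{k\kappa,\dots,k\kappa+m\}$, of which the first $m$ are \emph{coarse} and the last is \emph{fine}.
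The \emph{eager} version is our modification.
In both versions $\supp\theta^n\subseteq U^n$, and $m=0$ gives LinBreg.

\begin{algorithm}[htb]
\caption{Multilevel LinBreg, standard and eager}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $v^0\in\real^d$, $\theta^0=\delta\shrink_\lambda(v^0)$
\For{$k=0,1,\dots$ and $n\in I_k$}
\If{$n=k\kappa+m$}
\State $U^n=[d]$
\Else
\State $U^n=\supp\theta^{k\kappa}$ (standard) \quad or \quad $U^n=\supp\theta^n$ (eager)
\EndIf
\State $g^n\gets\nabla\loss(\theta^n)$ or an estimator of it (only the entries in $U^n$ are needed)
\State $v^{n+1}=v^n-\tau g^n_{U^n}$
\State $\theta^{n+1}=\delta\shrink_\lambda(v^{n+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

We stretch the interval $[-\lambda,\lambda]$ by the factor $\kappa$, setting
\[
\phi(v)\coloneqq v+m\clip_\lambda(v).
\]
Checking the cases $|v_i|\le\lambda$ and $|v_i|>\lambda$ gives $\shrink_{\kappa\lambda}(\phi(v))=\shrink_\lambda(v)$.
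Therefore
\begin{equation}\label{eq:stretch}
\theta^n=\delta\shrink_{\kappa\lambda}(\phi(v^n)),\qquad\text{i.e.,}\qquad\phi(v^n)\in\partial J_{\delta,\kappa\lambda}(\theta^n).
\end{equation}
The pair $(\theta^n,\phi(v^n))$ would be a LinBreg sequence with parameter $\kappa\lambda$ if the \emph{defect}
\begin{equation}\label{eq:defect}
E^n\coloneqq\phi(v^n)-\phi(v^0)+\tau\sum_{j<n}\nabla\loss(\theta^j)
\end{equation}
were zero.
Every activation or deactivation of a weight contributes to the defect, and we have no useful bound on the number of these events.
The next proposition, proved in Appendix~\ref{app:defect}, does not need one.
We set
\[
\nu\coloneqq m+1\quad\text{for the standard version},\qquad\nu\coloneqq3\quad\text{for the eager version}.
\]

\begin{proposition}\label{prop:defect}
Let the gradients be exact and $V_n\coloneqq\|g^0\|+\sum_{j<n}\|g^{j+1}-g^j\|$.
If $n$ is a multiple of $\kappa$, then $\|E^n\|\le6\nu m\tau V_n$.
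For the standard version, $\|E^n\|\le7\kappa m\tau V_n$ holds for all $n$.
\end{proposition}

\subsection{Least angle regression}\label{sec:lars}
Let $\loss(\theta)=\frac12\|A\theta-y\|^2$, where $A\in\real^{M\times d}$ has columns $a_i$ and $A^Ty\ne0$.
We use the following description of LARS.
Start with $S_0=\emptyset$, $t_0=0$ and $q(0)=0$.
At stage $j$, let $\beta^j$ minimize $\loss$ over $\real^{S_j}$.
If $\nabla\loss(\beta^j)=0$, stop and set $p\coloneqq j$ and $\theta^{\mathrm{LARS}}\coloneqq\beta^p$.
Otherwise continue $q$ by
\begin{equation}\label{eq:lars}
q(t)=q(t_j)-(t-t_j)\nabla\loss(\beta^j)
\end{equation}
up to the first time $t_{j+1}$ at which $|q_i|=1$ for some $i\notin S_j$, and set $S_{j+1}=S_j\cup\{i\}$.

We call $(A,y)$ \emph{non-degenerate} if, for every $j<p$, the entering index $i$ is unique and $\supp\beta^j=S_j$.
In that case $|q_l(t_j)|<1$ for all $l\notin S_j$.
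The residual $y-A\beta^j$ is orthogonal to the columns in $S_j$ but not to the entering one.
Hence the selected columns stay linearly independent and each $\beta^j$ is unique.

Lebesgue-almost every $(A,y)$ is non-degenerate.
Indeed, fix one of the finitely many sequences of entering indices and signs.
Each entry of $\beta^j$ in $S_j$ is a non-zero linear functional of $y$.
Moreover $q(t_{j+1})=A^Tz$, where $z$ depends only on $y$ and the columns in $S_{j+1}$, so a tie confines another column $a_l$ to the null set $|\langle a_l,z\rangle|=1$.

To recognize the algorithm of \citet{efron2004}, let $\beta(t)=\beta^j$ on $[t_j,t_{j+1})$, with $t_{p+1}=\infty$, and let $b(t)=\frac1t\int_0^t\beta(s)\,ds$.
Then $A^T(y-Ab(t))=q(t)/t$.
For $t\in[t_j,t_{j+1})$, the vector $b(t)$ is thus supported in $S_j$, the columns in $S_j$ have the common absolute correlation $1/t$ with the residual, and all other correlations are smaller.
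This is the defining property of the LARS path, and $b(t)\to\theta^{\mathrm{LARS}}$ as $t\to\infty$.
The columns are used as given, without normalization.

\section{Analysis of the Implicit Bias}\label{sec:analysis}
The first assumption below is in force throughout.
The other two are used only where stated.

\begin{assum}\label{as:smooth}
The gradient $\nabla\loss$ is $L$-Lipschitz and $\tau\delta L\le1$.
\end{assum}

\begin{assum}\label{as:linear}
$\loss(\theta)=f(A\theta)$ with $A\in\real^{M\times d}$ and a differentiable, $\mu_f$-strongly convex function $f$.
\end{assum}

Under Assumption~\ref{as:linear}, the set $\Theta^\star$ of minimizers of $\loss$ is a translate of $\ker A$.
Nothing is assumed about the rank or the coherence of $A$.
For least squares we take $L=\|A\|^2$.

\begin{assum}\label{as:noise}
With $\mathcal F_n$ generated by $g^0,\dots,g^{n-1}$, the error $\xi^n=g^n-\nabla\loss(\theta^n)$ satisfies $\IE[\xi^n\mid\mathcal F_n]=0$ and $\IE[\|\xi^n\|^2\mid\mathcal F_n]\le\sigma^2$.
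\end{assum}

Gradients are exact except in Theorem~\ref{thm:track}(b).
We need two lemmas.
The first collects standard estimates; its second part rests on the three-point identity of \citet{chen1993}.

\begin{lemma}\label{lem:descent}
Let $\Delta^n=\theta^{n+1}-\theta^n$.
Then $\Delta_i^n=-s_i^ng_i^n$ with $0\le s_i^n\le\tau\delta$, and
\begin{equation}\label{eq:descent}
\loss(\theta^n)-\loss(\theta^{n+1})\ge\frac12\sum_i|g_i^n||\Delta_i^n|\ge\frac1{2\tau\delta}\|\Delta^n\|^2 .
\end{equation}
If $\loss$ is convex and $\beta\in\real^{U^n}$, then
\begin{equation}\label{eq:three}
D^{v^{n+1}}(\beta,\theta^{n+1})\le D^{v^n}(\beta,\theta^n)-\tau\big(\loss(\theta^{n+1})-\loss(\beta)\big).
\end{equation}
\end{lemma}
\begin{proof}
Shrinkage is non-decreasing and $1$-Lipschitz in each coordinate, which gives the form of $\Delta^n$.
Hence $\langle g^n,\Delta^n\rangle=-\sum_i|g_i^n||\Delta_i^n|$ and $L\|\Delta^n\|^2\le\|\Delta^n\|^2/(\tau\delta)\le\sum_i|g_i^n||\Delta_i^n|$.
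Together with $\loss(\theta^{n+1})\le\loss(\theta^n)+\langle g^n,\Delta^n\rangle+\frac L2\|\Delta^n\|^2$, this yields \eqref{eq:descent}.
Since $\beta-\theta^{n+1}\in\real^{U^n}$,
\[
D^{v^{n+1}}(\beta,\theta^{n+1})-D^{v^n}(\beta,\theta^n)=-D^{v^n}(\theta^{n+1},\theta^n)+\tau\langle g^n,\beta-\theta^{n+1}\rangle .
\]
The first term on the right is at most $-\|\Delta^n\|^2/(2\delta)$.
By convexity and smoothness, the inner product is at most $\loss(\beta)-\loss(\theta^{n+1})+\frac L2\|\Delta^n\|^2$.
\end{proof}

The second lemma bounds the length of the whole trajectory independently of $\lambda$, $\delta$, $\tau$ and $m$.
It is proved in Appendix~\ref{app:length}.

\begin{lemma}\label{lem:length}
Under Assumption~\ref{as:linear} there is a constant $C_0=C_0(A,\mu_f,L)$ such that every sequence with $\theta_i^{n+1}=\theta_i^n-s_i^n\partial_i\loss(\theta^n)$ and arbitrary $s_i^n\in[0,1/L]$ satisfies
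\[
\sum_{n\ge0}\|\theta^{n+1}-\theta^n\|\le C_0\|\nabla\loss(\theta^0)\| .
\]
\end{lemma}

\subsection{Moderate freezing rescales the regularizer}
Let $(\bar\theta^n,\bar v^n)$ denote LinBreg with exact gradients, parameter $(m+1)\lambda$ and $\bar v^0=\phi(v^0)$.
By \eqref{eq:stretch}, $\bar\theta^0=\theta^0$.

\begin{theorem}\label{thm:track}
Let $(\theta^n)$ be generated by the standard version of Algorithm~\ref{alg} and let $T>0$.
\begin{enumerate}
\item[(a)] With exact gradients,
\[
\max_{n\tau\le T}\|\theta^n-\bar\theta^n\|\le7m(m+1)\tau\,\delta e^{\delta LT}\Big(\|\nabla\loss(\theta^0)\|+L\sqrt{2\delta T\loss(\theta^0)}\Big).
\]
\item[(b)] Under Assumption~\ref{as:noise}, $\IE\big[\max_{n\tau\le T}\|\theta^n-\bar\theta^n\|\big]\le C\tau^{1/3}$ with $C$ independent of $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x_n=\|\phi(v^n)-\bar v^n\|$.
By \eqref{eq:stretch} we have $\|\theta^n-\bar\theta^n\|\le\delta x_n$, and then \eqref{eq:defect} gives $x_n\le\|E^n\|+\tau\delta L\sum_{j<n}x_j$.
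The discrete Gr\"onwall inequality yields
\[
\max_{n\tau\le T}\|\theta^n-\bar\theta^n\|\le\delta e^{\delta LT}\max_{n\tau\le T}\|E^n\| .
\]
For (a), the Cauchy--Schwarz inequality and \eqref{eq:descent} give $\sum_{j<n}\|\Delta^j\|\le\sqrt{2n\tau\delta\loss(\theta^0)}$.
So $V_n$ is at most the bracket in the claim, and Proposition~\ref{prop:defect} applies.
For (b), we show $\IE\max_{n\tau\le T}\|E^n\|\le C\tau^{1/3}$ in Appendix~\ref{app:noise}.
\end{proof}

Part (b) with $m=0$ covers stochastic LinBreg.
Hence the two stochastic methods, with parameters $\lambda$ and $(m+1)\lambda$, are also $O(\tau^{1/3})$-close to each other.
For linear models, Lemma~\ref{lem:length} lets us pass to infinite time.

\begin{theorem}\label{thm:bias}
Let Assumption~\ref{as:linear} hold.
For every $m$ and both versions of Algorithm~\ref{alg}, the iterates converge to
\begin{equation}\label{eq:bias}
\theta^\infty=\argmin_{\theta\in\Theta^\star}\Big\{\frac1{2\delta}\|\theta\|^2+(m+1)\lambda\|\theta\|_1-\langle\phi(v^0)+e,\theta\rangle\Big\}
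\end{equation}
for some vector $e$ with $\|e\|\le6(1+LC_0)\,\nu m\tau\,\|\nabla\loss(\theta^0)\|$.
Moreover, $\|\theta^\infty-\lim_n\bar\theta^n\|\le\delta\|e\|$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:length}, $\theta^n$ converges to some $\theta^\infty$, and $V_n\le(1+LC_0)\|g^0\|$ for all $n$.
Thus $\phi(v^n)$ is bounded by \eqref{eq:stretch}, and $E^{k\kappa}$ obeys the bound claimed for $e$ by Proposition~\ref{prop:defect}.
By \eqref{eq:defect}, the sums $\sum_{n<k\kappa}g^n$ are bounded.
Their terms converge to $\nabla\loss(\theta^\infty)$, which must therefore vanish.
Hence $\Theta^\star=\theta^\infty+\ker A$.

Let $(w,e)$ be an accumulation point of $(\phi(v^{k\kappa}),E^{k\kappa})$.
Then $w\in\partial J_{\delta,\kappa\lambda}(\theta^\infty)$.
All gradients lie in $\range A^T$, so \eqref{eq:defect} implies
\begin{equation}\label{eq:kkt}
w-\phi(v^0)-e\in\range A^T .
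\end{equation}
This is the optimality condition for \eqref{eq:bias}.
The same argument, without freezing and with parameter $\kappa\lambda$, shows that $\lim_n\bar\theta^n$ solves \eqref{eq:bias} with $e=0$.
The last claim follows from $1/\delta$-strong convexity.
\end{proof}

Because the $\ell_1$-norm is polyhedral, a small linear term has no effect on $\ell_1$-minimality.

\begin{corollary}\label{cor:bp}
Let Assumption~\ref{as:linear} hold, $v^0=0$ and $G\coloneqq\|\nabla\loss(0)\|$.
There is $C_1=C_1(A,\mu_f,L)$ such that $\theta^\infty\in\argmin_{\Theta^\star}\|\cdot\|_1$ whenever
\[
(m+1)\lambda\delta\ge C_1G\qquad\text{and}\qquad C_1G\,\nu\tau\le\lambda .
\]
For the eager version, these conditions put no upper bound on $m$.
\end{corollary}
\begin{proof}
Each set $\partial\|\theta\|_1$ is a closed face of $[-1,1]^d$.
There are finitely many faces, so there is $\gamma=\gamma(A)>0$ such that every face at distance less than $\gamma$ from $\range A^T$ meets $\range A^T$.
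Dividing \eqref{eq:kkt} by $\kappa\lambda$ and using $\|\theta^\infty\|\le C_0G$, we get
\[
\operatorname{dist}\big(\partial\|\theta^\infty\|_1,\range A^T\big)\le\frac{\|\theta^\infty\|}{\kappa\lambda\delta}+\frac{\|e\|}{\kappa\lambda}\le\frac{C_0+6(1+LC_0)}{C_1}<\gamma
\]
for large $C_1$.
So $\partial\|\theta^\infty\|_1$ meets $\range A^T$, which is the optimality condition for basis pursuit.
\end{proof}

\begin{remark}\label{rem:pl}
The convergence theorem of \citet{lunk2026} cannot replace the first part of the proof of Theorem~\ref{thm:bias}.
Their Assumption~2 implies $D^{v^+}(\theta,\theta^+)\ge c(\tau)(\loss(\theta)-\inf\loss)$ with $c(\tau)>0$, for every $\tau>0$ and every LinBreg step $(\theta,v)\mapsto(\theta^+,v^+)$.
For the $\ell_1$-regularizer, $\theta=v=0$ and small $\tau$, we have $\theta^+=0$.
The assumption then forces $0$ to minimize $\loss$.
\end{remark}

\subsection{Long freezing leads to least angle regression}
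For the standard version, Corollary~\ref{cor:bp} requires $m\tau\lesssim\lambda$.
Longer coarse phases select a different solution.

\begin{theorem}\label{thm:lars}
Let $\loss(\theta)=\frac12\|A\theta-y\|^2$ with non-degenerate $(A,y)$, and let $v^0=0$.
There is $C_2=C_2(A,y)$ such that, whenever
\[
C_2\tau\le\lambda\qquad\text{and}\qquad m\tau\ge C_2\Big(\lambda+\frac1\delta\Big),
\]
the standard version of Algorithm~\ref{alg} activates the weights in the same order as LARS, and $\theta^n\to\theta^{\mathrm{LARS}}$.
\end{theorem}
\begin{proof}
We first choose $\eta>0$ small and then $C_2$ large, both depending only on $(A,y)$.
Constants in $O(\cdot)$ depend only on $(A,y)$, not on $\eta$ or $C_2$.
We may assume $h\coloneqq\tau/\lambda\le\eta$.
Since the columns in $S_p$ are independent, there is $\mu\in(0,L]$ with $\|Ax\|^2\ge\mu\|x\|^2$ on $\real^{S_p}$.
Hence
\begin{equation}\label{eq:growth}
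\frac\mu2\|\theta-\beta^j\|^2\le\loss(\theta)-\loss(\beta^j)\qquad\text{for }\theta\in\real^{S_j},\ j\le p .
\end{equation}

\emph{Step 1: A coarse phase nearly solves the restricted problem.}
Suppose $\supp\theta^{k\kappa}=S_j$, and let $\tilde\theta=\theta^{k\kappa+m}$.
Since the loss decreases, \eqref{eq:growth} gives $\|\theta^{k\kappa}-\beta^j\|^2\le2\loss(0)/\mu$, and therefore
\[
D^{v^{k\kappa}}(\beta^j,\theta^{k\kappa})\le2\lambda\|\beta^j\|_1+\frac{\loss(0)}{\mu\delta}=O(\lambda+1/\delta).
\]
Summing \eqref{eq:three} over the coarse steps and using monotonicity of the loss again, we find $\loss(\tilde\theta)-\loss(\beta^j)=O\big((\lambda+1/\delta)/(m\tau)\big)=O(1/C_2)$.
For large $C_2$ this implies
\begin{equation}\label{eq:close}
\|\tilde\theta-\beta^j\|\le\eta .
\end{equation}

\emph{Step 2: The frozen dual variables follow \eqref{eq:lars}.}
We show by induction that for every $j\le p$ there is a cycle $k_j$ with
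\begin{equation}\label{eq:induction}
\supp\theta^{k_j\kappa}=S_j,\qquad v_i^{k_j\kappa}/\lambda=q_i(t_j)+O(\eta)\quad\text{for }i\notin S_j .
\end{equation}
This holds for $j=0$ with $k_0=0$.
Assume it for some $j<p$, and consider any cycle that starts with support $S_j$.
For $i\in S_j$ we have $\partial_i\loss(\beta^j)=0$, so by \eqref{eq:close} the fine step moves $\theta_i$ by at most $\tau\delta L\eta\le\eta$.
Thus $\theta_i$ ends the cycle within $2\eta$ of $\beta_i^j\ne0$ and is non-zero.
For $i\notin S_j$, only the fine step changes $v_i/\lambda$, and it does so by $-h(\partial_i\loss(\beta^j)+O(\eta))$.

Let $\ell(t)=q(t_j)-t\nabla\loss(\beta^j)$ and $t^*=t_{j+1}-t_j$, and let $i^*$ be the entering index.
By non-degeneracy there is $\gamma=\gamma(A,y)>0$ such that $|\ell_i|\le1-\gamma$ on $[0,t^*+\gamma]$ for all $i\notin S_{j+1}$, and
\[
|\ell_{i^*}(t)|\le1-\gamma(t^*-t)\quad\text{for }0\le t\le t^*,\qquad|\ell_{i^*}(t)|\ge1+\gamma(t-t^*)\quad\text{for }t\ge t^* .
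\]
Let $r^*\le\infty$ be the first $r\geq1$ for which cycle $k_j+r$ does not start with support $S_j$.
For $r\le r^*$ with $rh\le t^*+\gamma$, summing the increments gives
\[
v_i^{(k_j+r)\kappa}/\lambda=\ell_i(rh)+O(\eta)\qquad\text{for }i\notin S_j .
\]
For small $\eta$, no index outside $S_{j+1}$ can be activated in this range.
The two bounds on $\ell_{i^*}$ and $h\le\eta$ show that $i^*$ is activated and that $r^*h=t^*+O(\eta)$.
Hence \eqref{eq:induction} holds for $j+1$ with $k_{j+1}=k_j+r^*$.

\emph{Step 3: No further weight is activated.}
Write $\beta=\beta^p$, $n_0=k_p\kappa+m$ and $\varepsilon_n=\loss(\theta^n)-\loss(\beta)$.
Since $\nabla\loss(\beta)=0$, \eqref{eq:close} and \eqref{eq:descent} give $\varepsilon_n\le L\eta^2/2$ for all $n\ge n_0$.

Let $n\ge n_0$ be such that $\theta^n\in\real^{S_p}$, and put $x=\theta^n-\beta$ and $g=g^n$.
By \eqref{eq:growth}, $\|x\|=O(\eta)$.
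For small $\eta$ we get $|x_i|\le|\theta_i^n|$ for all $i$, with equality if $\beta_i=0$.
Every non-zero weight is updated in step $n$, and it either moves by $\tau\delta|g_i|$ or reaches or crosses zero.
Thus $|\Delta_i^n|\ge\min(|x_i|,\tau\delta|g_i|)$ for all $i$.
Using $\tau\delta\mu\le1$ and $(|g_i|-\mu|x_i|/2)^2\ge0$, we obtain
\[
|g_i||\Delta_i^n|\ge\min\big(|g_i||x_i|,\ \tau\delta g_i^2\big)\ge\tau\delta\mu\Big(|g_i||x_i|-\frac\mu4x_i^2\Big).
\]
Now $\sum_i|g_i||x_i|\ge\langle g,x\rangle=2\varepsilon_n$ and $\mu\|x\|^2\le2\varepsilon_n$, so \eqref{eq:descent} yields
\begin{equation}\label{eq:linear}
\varepsilon_{n+1}\le\big(1-\tfrac34\tau\delta\mu\big)\varepsilon_n .
\end{equation}
Since $\kappa\tau\delta\ge C_2$, any $\kappa$ such steps reduce $\varepsilon_n$ by a factor of at least $4$ when $C_2$ is large.
As long as the iterates stay in $\real^{S_p}$, the gradient at the fine step $n_0+r\kappa$ therefore has norm at most $\sqrt{2L\varepsilon_{n_0+r\kappa}}\le2^{-r}L\eta$.
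For $i\notin S_p$, these steps change $v_i/\lambda$ by at most $2hL\eta$ in total.
By \eqref{eq:induction} and $|q_i(t_p)|<1$, we keep $|v_i|<\lambda$ for small $\eta$.
So the iterates never leave $\real^{S_p}$, and \eqref{eq:linear} and \eqref{eq:growth} give $\theta^n\to\beta$.
\end{proof}

Combining Theorem~\ref{thm:bias}, Corollary~\ref{cor:bp} and Theorem~\ref{thm:lars} describes what happens when $m$ grows and everything else is fixed.

\begin{corollary}\label{cor:phases}
Fix $\lambda,\delta>0$ and a non-degenerate least squares problem, and let $v^0=0$.
There is $C$ such that, for every $\tau\le1/C$, the limit of the standard version satisfies
\[
\begin{array}{ll}
\|\theta^\infty-\argmin_{\Theta^\star}J_{\delta,(m+1)\lambda}\|\le Cm^2\tau&\text{for all }m,\\[3pt]
\theta^\infty\in\argmin_{\Theta^\star}\|\cdot\|_1&\text{for }C\le m\le1/(C\tau),\\[3pt]
\theta^\infty=\theta^{\mathrm{LARS}}&\text{for }m\ge C/\tau .
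\end{array}
\]
The limit of the eager version lies in $\argmin_{\Theta^\star}\|\cdot\|_1$ for all $m\ge C$.
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{Longer freezing can give denser models}
The last two regimes in Corollary~\ref{cor:phases} can be arbitrarily far apart.
In particular, the upper bound $m\le1/(C\tau)$ is sharp up to the constant.

\begin{proposition}\label{prop:example}
For all $M\ge2$ and $R\ge1$ there is a non-degenerate pair $(A,y)$ with $A\in\real^{M\times(M+1)}$ such that:
\begin{enumerate}
\item[(a)] The basis pursuit solution $\theta^{\mathrm{BP}}$ is unique and has one non-zero entry, whereas $\theta^{\mathrm{LARS}}$ has $M$ non-zero entries and $\|\theta^{\mathrm{LARS}}\|_1>R\|\theta^{\mathrm{BP}}\|_1$.
\item[(b)] For some invertible $W$, the pair $(WA,Wy)$ is non-degenerate and its LARS endpoint is $\theta^{\mathrm{BP}}$.
\end{enumerate}
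\end{proposition}
\begin{proof}
With $\mathbf e_i$ denoting the unit vectors, let
\[
y=\mathbf e_1+\sum_{i=3}^M2^{-i}\mathbf e_i,\qquad a_1=2(\mathbf e_1+\mathbf e_2),\qquad a_2=\frac{(2R+1)\mathbf e_1+2R\,\mathbf e_2}{R+1},
\]
$a_i=\mathbf e_i$ for $3\le i\le M$, and $a_{M+1}=y/2$.
The solutions of $A\theta=y$ form the line through $2\mathbf e_{M+1}$ and $\beta=(-R,R+1,2^{-3},\dots,2^{-M},0)$.
These two points have disjoint supports and $\|\beta\|_1\ge2R+1>2$, so $\theta^{\mathrm{BP}}=2\mathbf e_{M+1}$.

In \eqref{eq:lars} write $q=A^Tz$, where $z(0)=0$ and $\dot z$ is the current residual.
Index $1$ enters at $t_1=1/2$, when $q_2=1-\frac1{2R+2}$.
Then $\beta^1=\mathbf e_1/4$, and the first two entries of the residual are $(1/2,-1/2)$.
So $\dot q_2=\frac1{2R+2}$, and index $2$ enters at $t_2=3/2$ with $(z_1,z_2)=(1,-1/2)$.
From then on the first two entries of the residual vanish, and index $i\in\{3,\dots,M\}$ enters at time $2^i$.
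Throughout, $z_i\in[0,1]$ for $i\ne2$, so $0\le q_{M+1}\le5/8$ and the last index never enters.
For $j\ge2$ we have $\beta^j=\beta_{\{1,\dots,j\}}$.
Thus the pair is non-degenerate and $\theta^{\mathrm{LARS}}=\beta$, which proves (a).

For (b), choose $u$ with $\langle a_i,u\rangle=\sign\beta_i$ for $i\le M$.
Then $\langle y,u\rangle=\|\beta\|_1>2$.
The matrix $Q=uu^T/\langle y,u\rangle+I-yy^T/\|y\|^2$ is positive definite and maps $y$ to $u$.
With $W=Q^{1/2}$, the correlation $\langle Wa_i,Wy\rangle=\langle a_i,u\rangle$ has modulus $1$ for $i\le M$ and exceeds $1$ for $i=M+1$.
So LARS selects the last column first and stops at $2\mathbf e_{M+1}$.
\end{proof}

The two problems in Proposition~\ref{prop:example} have the same set $\Theta^\star$.
By Theorem~\ref{thm:lars}, ML LinBreg with small steps and long freezing selects different points from this set, for identical hyperparameters and initialization.
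Hence there is no data-independent function whose unique minimizer over $\Theta^\star$ is always $\theta^\infty$.

\paragraph{Structured sparsity}
\citet{lunk2026} also use the regularizer $\lambda\|\theta\|_{1,2}=\lambda\sum_g\sqrt{n_g}\|\theta_{(g)}\|$, where $n_g$ is the size of group $g$.
Algorithm~\ref{alg} then applies the proximal map of this function in place of $\shrink_\lambda$, and the coarse steps update the union of the non-zero groups.
LinBreg started at zero minimizes $\frac1{2\delta}\|\cdot\|^2+\lambda\|\cdot\|_{1,2}$ among the solutions of a consistent linear system \citep{lorenz2014}.
With freezing this fails, even if one may choose new parameters $\lambda$ and $\delta$ and let $\tau\to0$.
The proof is in Appendix~\ref{app:group}.

\begin{proposition}\label{prop:group}
Consider least squares with the groups $\{1,2\}$ and $\{3\}$, $v^0=0$, and
\[
A=\begin{pmatrix}1&0&2\\0&2&-2\end{pmatrix},\qquad y=\begin{pmatrix}2\\2\end{pmatrix}.
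\]
There is $m_0=m_0(\lambda,\delta)$ such that, for all $m\ge m_0$ and all $\tau\le1/(\delta L)$, both versions of the algorithm converge to $(2,1,0)$.
The solution $(4/3,4/3,1/3)$ has strictly smaller Euclidean norm and strictly smaller $\ell_{1,2}$-norm.
\end{proposition}

\section{Conclusion and Outlook}
The freezing period of ML LinBreg acts as a regularization parameter.
For the $\ell_1$-norm and small steps, $\lambda$ and $m$ enter through the product $(m+1)\lambda$.
In least squares problems, increasing $m$ leads first to basis pursuit and then to least angle regression, and eager freezing prevents the second change.

Several questions remain.
Our results do not identify the limit inside the window $m\tau\asymp1$.
The constant we obtain in Lemma~\ref{lem:length} is exponential in $d^2$, and better bounds for random designs would make Corollary~\ref{cor:bp} quantitatively useful.
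Finally, noise should modify the factor $m+1$ at practical step sizes.
A dual variable driven by noise alone needs a time proportional to $\lambda^2$ to leave $[-\lambda,\lambda]$, which suggests the factor $\sqrt{m+1}$ in that extreme.
The ratios of $20$ to $33$ in the experiments of \citet{lunk2026} lie between $\sqrt{100}$ and $100$.
This comparison is only heuristic, and their networks are not covered by our assumptions.

\begin{thebibliography}{99}
\bibitem[Aloradi et~al.(2026)]{aloradi2026} A.~Aloradi, T.~Roith, E.~A.~P.~Habets, and D.~Tenbrinck. Adaptive regularization for sparsity control in Bregman-based optimizers. arXiv:2605.07892, 2026.
\bibitem[Bauschke and Tung(2026)]{bauschke2026} H.~H.~Bauschke and T.~T.~Tung. The G\"unt\"urk--Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002, 2026.
\bibitem[Bungert et~al.(2022)]{bungert2022} L.~Bungert, T.~Roith, D.~Tenbrinck, and M.~Burger. A Bregman learning framework for sparse neural networks. \emph{J. Mach. Learn. Res.}, 23, 2022.
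\bibitem[Burger et~al.(2013)]{burger2013} M.~Burger, M.~M\"oller, M.~Benning, and S.~Osher. An adaptive inverse scale space method for compressed sensing. \emph{Math. Comp.}, 82, 2013.
\bibitem[Cai et~al.(2009)]{cai2009} J.-F.~Cai, S.~Osher, and Z.~Shen. Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization. \emph{Math. Comp.}, 78, 2009.
\bibitem[Chen and Teboulle(1993)]{chen1993} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3, 1993.
\bibitem[Efron et~al.(2004)]{efron2004} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Elshiaty and Petra(2025)]{elshiaty2025} Y.~Elshiaty and S.~Petra. Multilevel Bregman proximal gradient descent. Preprint, 2025.
\bibitem[Evci et~al.(2020)]{evci2020} U.~Evci, T.~Gale, J.~Menick, P.~S.~Castro, and E.~Elsen. Rigging the lottery: Making all tickets winners. In \emph{ICML}, 2020.
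\bibitem[Friedlander and Tseng(2007)]{friedlander2007} M.~P.~Friedlander and P.~Tseng. Exact regularization of convex programs. \emph{SIAM J. Optim.}, 18, 2007.
\bibitem[Gunasekar et~al.(2018)]{gunasekar2018} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.
\bibitem[G\"unt\"urk and Thao(2023)]{gunturk2023} C.~S.~G\"unt\"urk and N.~T.~Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. 2023. arXiv:1901.07516.
\bibitem[Jacobs and Burkholz(2024)]{jacobs2024} T.~Jacobs and R.~Burkholz. Mask in the mirror: Implicit sparsification. arXiv:2408.09966, 2024.
\bibitem[Lorenz et~al.(2014)]{lorenz2014} D.~A.~Lorenz, F.~Sch\"opfer, and S.~Wenger. The linearized Bregman method via split feasibility problems: Analysis and generalizations. \emph{SIAM J. Imaging Sci.}, 7, 2014.
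\bibitem[Lunk et~al.(2026)]{lunk2026} Y.~Lunk, S.~J.~Scott, and L.~Bungert. Sparse training of neural networks based on multilevel mirror descent. arXiv:2602.03535, 2026.
\bibitem[Nash(2000)]{nash2000} S.~G.~Nash. A multigrid approach to discretized optimization problems. \emph{Optim. Methods Softw.}, 14, 2000.
\bibitem[Osher et~al.(2010)]{osher2010} S.~Osher, Y.~Mao, B.~Dong, and W.~Yin. Fast linearized Bregman iteration for compressive sensing and sparse denoising. \emph{Commun. Math. Sci.}, 8, 2010.
\bibitem[Osher et~al.(2016)]{osher2016} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin. Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.
\bibitem[Sanyal et~al.(2026)]{sanyal2026} A.~Sanyal, T.~Jacobs, and R.~Burkholz. Mind the drift: Diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.
\bibitem[Yin(2010)]{yin2010} W.~Yin. Analysis and generalizations of the linearized Bregman method. \emph{SIAM J. Imaging Sci.}, 3, 2010.
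\end{thebibliography}

\appendix
\section{Deferred proofs}

\subsection{Proof of Proposition~\ref{prop:defect}}\label{app:defect}
For $m=0$ the defect vanishes, so let $m\ge1$.
Fix a coordinate $i$ and a multiple $N=K\kappa$ of $\kappa$.
By \eqref{eq:defect},
\begin{equation}\label{eq:onestep}
E_i^{n+1}-E_i^n=\begin{cases}\tau g_i^n,&i\notin U^n,\\ m\big(\clip_\lambda(v_i^{n+1})-\clip_\lambda(v_i^n)\big),&i\in U^n.\end{cases}
\end{equation}
In both cases the modulus is at most $m\tau|g_i^n|$.

Call a step $n<N$ a \emph{crossing} if $\sign\theta_i^{n+1}\ne\sign\theta_i^n$, where the sign takes values in $\{-1,0,1\}$.
At a crossing, $g_i^n<0$ if the sign increases and $g_i^n>0$ if it decreases.
Three successive crossings cannot all go in the same direction.
The three corresponding values $g_i^n$ therefore include both signs, and each is bounded in modulus by the variation of $g_i$ between the first and the third crossing.
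Let $W_i=\sum_{n<N}|g_i^{n+1}-g_i^n|$.
Splitting the crossings into successive triples, with at most two left over, gives
\[
\sum_{n\text{ crossing}}|g_i^n|\le3W_i+2(|g_i^0|+W_i).
\]
For $k<K$ define
\[
\omega_k=\max_{n\in I_k}g_i^n-\min_{n\in I_k}g_i^n+\sum_{n\in I_k\text{ crossing}}|g_i^n| .
\]
Then $\sum_{k<K}\omega_k\le6(|g_i^0|+W_i)$.
We claim that
\begin{equation}\label{eq:cycle}
|E_i^{(k+1)\kappa}-E_i^{k\kappa}|\le\nu m\tau\,\omega_k .
\end{equation}

Suppose first that $I_k$ contains no crossing.
If the weight is non-zero, all increments \eqref{eq:onestep} vanish.
If it is zero, all coarse steps skip it, and the increments sum to $\tau\sum_{n\in I_k}(g_i^n-g_i^{k\kappa+m})$.
This has modulus at most $m\tau\omega_k$.

If $I_k$ contains a crossing, then $|g_i^n|\le\omega_k$ for all $n\in I_k$.
Summing the $\kappa$ increments proves \eqref{eq:cycle} for the standard version.
In the eager version, a coarse step with $i\in U^n$ has $\theta_i^n\ne0$, so its increment vanishes unless it is a crossing.
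The skipped steps, the crossings and the fine step each contribute at most $m\tau\omega_k$ in total.
This proves \eqref{eq:cycle} with $\nu=3$.

Summing \eqref{eq:cycle} gives $|E_i^N|\le6\nu m\tau(|g_i^0|+W_i)$, and the triangle inequality in $\real^d$ yields $\|E^N\|\le6\nu m\tau V_N$.
For $N\le n\le N+m$, \eqref{eq:onestep} gives $\|E^n-E^N\|\le m^2\tau V_n$, which proves the second assertion.\qed

\subsection{Proof of Lemma~\ref{lem:length}}\label{app:length}
We construct a non-negative potential that decreases in every step by at least the length of the step.
For $S\subseteq[d]$ let
\[
\rho_S(\theta)=\Big(\loss(\theta)-\min_{z\in\real^S}\loss(\theta+z)\Big)^{1/2}.
\]

\emph{Properties of $\rho_S$.}
The function $z\mapsto\loss(\theta+z)$ is invariant under translations in $\ker A$.
On the orthogonal complement of $\real^S\cap\ker A$ in $\real^S$ it is $\mu$-strongly convex, where $\mu=\mu(A,\mu_f)>0$ can be chosen independently of $\theta$ and $S$.
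Hence there is a minimizer $z$ with $\|z\|\le\sqrt{2/\mu}\,\rho_S(\theta)$, and smoothness and strong convexity give
\[
\frac1{2L}\|\nabla\loss(\theta)_S\|^2\le\rho_S(\theta)^2\le\frac1{2\mu}\|\nabla\loss(\theta)_S\|^2 .
\]
With this $z$ and any $\theta'$,
\[
\rho_S(\theta)^2-\rho_S(\theta')^2\le\big[\loss(\theta)-\loss(\theta+z)\big]-\big[\loss(\theta')-\loss(\theta'+z)\big]\le L\|z\|\,\|\theta-\theta'\| .
\]
It follows that $\rho_S(\theta)-\rho_S(\theta')\le L\sqrt{2/\mu}\,\|\theta-\theta'\|$.
So there is $\Gamma=\Gamma(L,\mu)\ge1$ such that every $\rho_S$ is $\Gamma$-Lipschitz and
\begin{equation}\label{eq:rho}
\Gamma^{-1}\|\nabla\loss(\theta)_S\|\le\rho_S(\theta)\le\Gamma\|\nabla\loss(\theta)_S\| .
\end{equation}

Fix one step $\theta\mapsto\theta+\Delta$ of the sequence and let $g=\nabla\loss(\theta)$.
The minimum in the definition of $\rho_S$ is the same at $\theta$ and at $\theta+\Delta_S$.
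Arguing as for \eqref{eq:descent}, we get $\rho_S(\theta+\Delta_S)^2\le\rho_S(\theta)^2-\frac12\sum_{i\in S}|g_i||\Delta_i|$.
Concavity of the square root and the Lipschitz bound give
\begin{equation}\label{eq:rhostep}
\rho_S(\theta+\Delta)\le\rho_S(\theta)-\sum_{i\in S}\frac{|g_i|}{4\rho_S(\theta)}|\Delta_i|+\Gamma\sum_{i\notin S}|\Delta_i| .
\end{equation}
Indices with $g_i=0$ have $\Delta_i=0$ and are omitted, so by \eqref{eq:rho} no denominator vanishes.

\emph{The potential.}
Set $\epsilon=1/(2\Gamma^2)$, $c=\epsilon^{2d}/(8\Gamma)$, $B=3\Gamma/c$, and
\[
\Phi_l(\theta)=\min_{|S|\ge l}\epsilon^{|S|}\rho_S(\theta),\qquad\Phi=\sum_{l=0}^dB^l\Phi_l .
\]
At the point $\theta$, choose a minimizing set $S_l$ for each $\Phi_l$, with $S_0=\emptyset$ and with $S_{l+1}=S_l$ whenever $|S_l|>l$.
Testing $\Phi_l(\theta+\Delta)$ with $S_l$ and using \eqref{eq:rhostep}, we obtain $\Phi(\theta+\Delta)-\Phi(\theta)\le\sum_i\chi_i|\Delta_i|$, where
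\[
\chi_i=\Gamma\sum_{l:\,i\notin S_l}B^l-\sum_{l:\,i\in S_l}B^l\epsilon^{|S_l|}\frac{|g_i|}{4\rho_{S_l}}
\]
and all $\rho_S$ are evaluated at $\theta$.
We show that $\chi_i\le-1$ whenever $g_i\ne0$.

Let $k$ be the largest index with $i\notin S_k$.
It exists and is smaller than $d$, because $S_0=\emptyset$ and $S_d=[d]$.
As $S_{k+1}\ne S_k$, we have $|S_k|=k$.
Let $S'=S_k\cup\{i\}$.
Minimality of $S_k$ gives $\rho_{S_k}\le\epsilon\rho_{S'}$, so by \eqref{eq:rho}
\[
\rho_{S'}\le\Gamma\big(\Gamma\rho_{S_k}+|g_i|\big)\le\tfrac12\rho_{S'}+\Gamma|g_i| .
\]
Thus $\rho_{S'}\le2\Gamma|g_i|$.
Since $|S'|=k+1$, minimality of $S_{k+1}$ gives $\epsilon^{|S_{k+1}|}\rho_{S_{k+1}}\le2\Gamma|g_i|$, and therefore
\[
\epsilon^{|S_{k+1}|}\frac{|g_i|}{4\rho_{S_{k+1}}}\ge\frac{\epsilon^{2|S_{k+1}|}}{8\Gamma}\ge c .
\]
Consequently $\chi_i\le\Gamma\sum_{l\le k}B^l-cB^{k+1}\le2\Gamma B^k-3\Gamma B^k\le-1$.

We have shown that $\Phi(\theta^{n+1})\le\Phi(\theta^n)-\|\theta^{n+1}-\theta^n\|_1$.
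Since $0\le\Phi\le2B^d\rho_{[d]}\le2B^d\Gamma\|\nabla\loss\|$, the lemma holds with $C_0=2B^d\Gamma$.\qed

\subsection{The defect for stochastic gradients}\label{app:noise}
We complete the proof of Theorem~\ref{thm:track}(b).
Noise can cause many crossings without a sign change of the true gradient, so the argument of Appendix~\ref{app:defect} does not apply.
We use a discrete analogue of Tanaka's formula instead.

Below, $C$ does not depend on $\tau$, all indices satisfy $n\tau\le T$, and $|\cdot|_2$ is the $L^2$-norm of a random variable.
Let $G^n=\nabla\loss(\theta^n)$.
From $\|G^{n+1}-G^n\|\le\tau\delta L\|G^n+\xi^n\|$ and Gr\"onwall's inequality we get
\begin{equation}\label{eq:moments}
|G^n|_2+|g^n|_2\le C,\qquad|G^n-G^{n'}|_2\le C\tau|n-n'| .
\end{equation}
In particular $|E^{n+1}-E^n|_2\le C\tau$, so that
\[
\IE\max_n\|E^{n+1}-E^n\|\le\Big(\sum_n|E^{n+1}-E^n|_2^2\Big)^{1/2}\le C\sqrt\tau .
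\]
It therefore suffices to bound one coordinate $E_i^n$ at multiples of $\kappa$.

Let $x_k=v_i^{k\kappa}$.
The steps of cycle $k$ that update coordinate $i$ are determined by $x_k$.
Their number is $\alpha_k=\kappa$ if $|x_k|>\lambda$ and $\alpha_k=1$ otherwise.
By \eqref{eq:moments},
\begin{equation}\label{eq:increment}
x_{k+1}-x_k=-\tau\alpha_kG_i^{k\kappa}+Z_k+r_k,\qquad\IE[Z_k\mid\mathcal F_{k\kappa}]=0,\quad|Z_k|_2\le C\tau,\quad|r_k|_2\le C\tau^2,
\end{equation}
where $Z_k$ collects the noise terms.
For $z_k^\pm=\pm x_k-\lambda$ define
\[
B_k^\pm=(z_{k+1}^\pm)_+-(z_k^\pm)_+-1_{z_k^\pm>0}\,(z_{k+1}^\pm-z_k^\pm)\ge0 .
\]
Since $\phi(x)=\kappa x-m(x-\lambda)_++m(-x-\lambda)_+$ in each coordinate,
\[
\phi(x_{k+1})-\phi(x_k)=\frac\kappa{\alpha_k}(x_{k+1}-x_k)-mB_k^++mB_k^- .
\]
After inserting \eqref{eq:increment}, the drift cancels in the defect:
\[
E_i^{(k+1)\kappa}-E_i^{k\kappa}=\frac\kappa{\alpha_k}Z_k+r_k'-mB_k^++mB_k^-,\qquad|r_k'|_2\le C\tau^2 .
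\]
By Doob's inequality, the first two terms contribute at most $C\sqrt\tau$ to $\IE\max_k|E_i^{k\kappa}|$.
It remains to prove $\IE\sum_kB_k^\pm\le C\tau^{1/3}$.
By symmetry we treat $B_k^+$ and drop the superscript.

Let $\epsilon=\tau^{2/3}$, and split the cycles into at most $C\tau^{-1/3}$ consecutive blocks of length at most $b=\lceil\tau^{-2/3}\rceil$.
Define $H_0$ by $H_0(0)=0$ and $H_0'(z)=\min(z_+/\epsilon,1)$.
For a block that begins with cycle $k_0$, make the $\mathcal F_{k_0\kappa}$-measurable choice
\[
H=H_0\quad\text{if }G_i^{k_0\kappa}\le0,\qquad H=H_0(\cdot+\epsilon)\quad\text{otherwise}.
\]
Then $F(z)=z_+-H(z)$ satisfies $|F|\le\epsilon/2$.
For $k$ in the block, $u_k=H'(z_k)-1_{z_k>0}$ is $\mathcal F_{k\kappa}$-measurable, with $|u_k|\le1$ and $u_kG_i^{k_0\kappa}\ge0$.
As $H'$ is $1/\epsilon$-Lipschitz,
\[
B_k\le F(z_{k+1})-F(z_k)+u_k(x_{k+1}-x_k)+\frac{(x_{k+1}-x_k)^2}{2\epsilon}.
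\]
By \eqref{eq:increment}, the sign of $u_k$ and \eqref{eq:moments},
\[
\IE[u_k(x_{k+1}-x_k)]\le\tau\kappa\,\IE|G_i^{k\kappa}-G_i^{k_0\kappa}|+C\tau^2\le Cb\tau^2 .
\]
The expected sum of $B_k$ over the block is thus at most $\epsilon+Cb^2\tau^2+Cb\tau^2/\epsilon\le C\tau^{2/3}$.
Summing over the blocks gives $C\tau^{1/3}$.\qed

\subsection{Proof of Proposition~\ref{prop:group}}\label{app:group}
Both $\beta=(2,1,0)$ and $(4/3,4/3,1/3)$ solve $A\theta=y$.
Their squared Euclidean norms are $5$ and $11/3$, and their $\ell_{1,2}$-norms are $\sqrt{10}$ and $3$.

Here $D$ is the Bregman divergence of $\frac1{2\delta}\|\cdot\|^2+\lambda\|\cdot\|_{1,2}$.
The proof of \eqref{eq:three} uses only $1/\delta$-strong convexity and so remains valid.
Applied with $\theta^n$ in place of $\beta$, it shows that the loss decreases strictly whenever the iterate moves.

While $\theta^n=0$, the gradient is $-(2,4,0)$.
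So the first group is activated at some multiple $n_0$ of $\kappa$, and $v_3^{n_0}=0$.
For $n\ge n_0$ we have $\loss(\theta^n)<\loss(0)=4$.
As long as $\theta_3^n=0$, the first group is therefore non-zero and is updated in every step.
For these $n$ let $x=\theta^n-\beta$ and $D_n=D^{v^n}(\beta,\theta^n)$.
Then $\loss(\theta^n)\ge\|x\|^2/2$, and with $\Lambda\coloneqq1/\delta+3\lambda$,
\[
D_n=\frac{\|x\|^2}{2\delta}+\frac{\lambda\|\beta\|}{\sqrt2}\left\|\frac{\theta^n}{\|\theta^n\|}-\frac\beta{\|\beta\|}\right\|^2\le\Big(\frac1{2\delta}+\frac{2\sqrt2\lambda}{\sqrt5}\Big)\|x\|^2\le\Lambda\loss(\theta^n).
\]
Together with \eqref{eq:three} this gives $D_n\le4\Lambda(1+\tau/\Lambda)^{-(n-n_0)}$.
Moreover, $|g_3^n|=|2x_1-4x_2|\le\sqrt{40\delta D_n}$.
While $\theta_3=0$, the variable $v_3$ changes only at the fine steps $n=n_0+m+k\kappa$, $k\geq0$, for which $n-n_0\ge(k+1)m$.
For $m\ge2$, Bernoulli's inequality bounds its total change by
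\[
\tau\sqrt{160\delta\Lambda}\sum_{k\ge1}(1+\tau/\Lambda)^{-km/2}=\frac{\tau\sqrt{160\delta\Lambda}}{(1+\tau/\Lambda)^{m/2}-1}\le\frac{2\Lambda\sqrt{160\delta\Lambda}}m .
\]
This is at most $\lambda$ for $m\ge m_0(\lambda,\delta)$.
Hence the third weight is never activated, $D_n\to0$, and $\theta^n\to\beta$.\qed

\end{document}
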